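# The rank of the semidefinite bisection relaxation and the topology of the graph

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the least rank of an optimal solution of the semidefinite relaxation of minimum bisection, for nonnegative edge weights and arbitrary prescribed part sizes. This rank is also the least number of vectors needed to certify the equivalent eigenvalue bound. We prove that it is at most 4 for planar graphs and at most 5 for linklessly embeddable graphs. For any connected graph $G$ it is at most $\sigma(G)+1$, where $\sigma$ is the parameter of van der Holst and Pendavingh. The earlier bounds grow like $\sqrt n$ on planar grids with $n$ nodes.

Conversely, by subdividing the edges of $G$, attaching leaves and choosing the weights, one can force rank $\mu(G)+1$, where $\mu$ is the Colin de Verdière number. Hence 4 and 5 are best possible. When required for all such enlargements of $G$, these two bounds characterize planarity and linkless embeddability.

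## 1 Introduction

Let $G$ be a graph on $n$ nodes with nonnegative edge weights $c$ and Laplacian matrix $L$. The bisection problem asks for a lightest cut whose two sides differ in size by $k$. Poljak and Rendl [17] considered two lower bounds on its weight, and proved that they coincide. The *node relaxation*, which for $k=0$ goes back to Boppana [2], is

$$\nu(G,c,k):=\max_{u\in\mathcal U}\ \min_{x\in\mathcal X_k}\ \frac n4\,x^T(L+\operatorname{diag}(u))x, \tag{1}$$

where $\mathcal U=\{u : e^Tu=0\}$, $\mathcal X_k=\{x : \|x\|=1,\ e^Tx=k/\sqrt n\}$, and $e$ is the all-ones vector. The *edge relaxation* can be written as

$$\eta(G,c,k):=\min_{X\in\mathcal F_k}\frac14\operatorname{tr}(LX),\qquad \mathcal F_k:=\{X\succeq0 : X_{ii}=1\text{ for all } i,\ e^TXe=k^2\}. \tag{2}$$

For the max-cut problem they also related optimal matrices to the optimality certificates of Delorme and Poljak [5], and noted that a certificate may be much smaller than the eigenspace containing it. We ask what controls the size of such a certificate for bisection. Equivalently, we ask for bounds on

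$$r(G,c,k):=\text{the least rank of an optimal solution of (2)}.$$

Only general-purpose bounds seem to be known. The theorem of Barvinok [1] and Pataki [15] gives $r(r+1)/2\le n+1$. A theorem of Tang and Toh [19] gives $r\le \operatorname{tw}(G)+3$, where $\operatorname{tw}$ is the tree-width. Both bounds are of order $\sqrt n$ on planar grids. For the max-cut relaxation with weights of both signs, this order is in fact needed on planar graphs [6].

Minimum bisection behaves differently. For connected $G$ we prove

$$r(G,c,k)\le\sigma(G)+1,$$

and so $r\le 4$ for all planar graphs. The statement even holds edge by edge: any feasible configuration of unit vectors can be replaced by a feasible one in $\mathbb R^{\sigma(G)+1}$ in which no edge is longer. No uniqueness or nondegeneracy of the optimum is assumed.

The closest earlier work concerns a different program, the one attached to the maximum algebraic connectivity. Göring, Helmberg and Wappler [7] bounded the dimension of its optimal embeddings by $\operatorname{tw}(G)+1$, by moving the parts of a graph around a separator. We use a move of this kind, together with a Borsuk–Ulam argument in the line of Lovász and Schrijver [13], van der Holst and Pendavingh [10], and Kaluža and Tancer [11].

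Section 2 introduces certificates for bisection, and Section 3 contains the upper bound. In Section 4 we construct instances of rank $\mu(G)+1$ and derive the two characterizations. Computational consequences and an open question are collected in Section 5.

**Notation.** Throughout, $G=(V,E)$ is a connected simple graph with at least two nodes. Edge weights are nonnegative unless they are called positive. Since zero weights are allowed, the upper bounds for planar and linklessly embeddable graphs also cover disconnected graphs. The number $k$ is real, with $0\le k<n$. It is *admissible* if it is an integer of the same parity as $n$. We put $J=ee^T$. For $X\in\mathcal F_k$ we have

$$\operatorname{tr}(LX)=2\sum_{ij\in E}c_{ij}(1-X_{ij}). \tag{3}$$

A node set $C$ is *connected* if it is nonempty and induces a connected subgraph. The set of nodes outside $C$ with a neighbour in $C$ is $N(C)$. For a vector $x$, the sets where it is nonzero, positive and negative are $\operatorname{supp}x$, $\operatorname{supp}_+x$ and $\operatorname{supp}_-x$.

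We write $\mathcal M(G)$ for the set of symmetric matrices $M$ with exactly one negative eigenvalue, counted with multiplicity, such that $M_{ij}<0$ for $ij\in E$ and $M_{ij}=0$ for distinct nonadjacent $i,j$. By the Perron–Frobenius theorem, the negative eigenvalue has a positive eigenvector $\pi$. Clearly

$$\pi^Tx=0\ \text{ and }\ x^TMx\le0\quad\Longrightarrow\quad Mx=0. \tag{4}$$

## 2 Optimality certificates for bisection

We begin with the optimality conditions for (2).

**Lemma 2.1** *There are $\beta\in\mathbb R^n$ and $t\in\mathbb R$ with $e^T\beta-tk^2=4\eta(G,c,k)$ such that $M:=L-\operatorname{diag}(\beta)$ has the following properties.*

*(i) $M+tJ$ is positive semidefinite on $\mathbb R^n$ if $k>0$, and on $e^\perp$ if $k=0$.*

*(ii) Every optimal solution of (2) has the form $hh^T+X_0$ with $h\in\mathbb R^n$, $X_0\succeq0$ and $MX_0=0$.*

*(iii) If the weights are positive, then $M\in\mathcal M(G)$ and $\ker M\subset e^\perp$.*

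**Proof.** The matrix

$$\frac{k^2}{n^2}J+\frac{n^2-k^2}{n(n-1)}\Big(I-\frac1nJ\Big)$$

belongs to $\mathcal F_k$. For $k>0$ it is positive definite. Semidefinite duality then gives $\beta$ and $t$ with the stated value, with (i), and with $(M+tJ)X=0$ for every optimal $X$.

For $k=0$ every feasible matrix has its range in $e^\perp$. We regard (2) as a program over the positive semidefinite operators on $e^\perp$, with the diagonal constraints only. The displayed matrix is strictly feasible for this program. Duality gives $\beta$, and we set $t=0$. Complementary slackness says that $x^TMX=0$ for all $x\perp e$.

In both cases the columns of $MX$ are multiples of $e$. If $X=BB^T$, then $MB=eg^T$ for some vector $g$. After multiplying $B$ on the right by an orthogonal matrix, all columns of $B$ except possibly the first lie in $\ker M$. This proves (ii).

Let the weights be positive. Then $\eta>0$, since by (3) the value $0$ would force $X=J$ and $k=n$. If $k>0$, then

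$$0\le e^T(M+tJ)e=t(n^2-k^2)-4\eta,$$

so $t>0$. Thus $e^TMe=-4\eta-tk^2<0$ in both cases. As $M$ is positive semidefinite on $e^\perp$, it has exactly one negative eigenvalue. If $Mx=0$ and $e^Tx\ne0$, then $y=e-(n/e^Tx)x$ satisfies $y\perp e$ and $y^TMy=e^TMe<0$, which is impossible. □

We call nonzero vectors $z_1,\dots,z_m\in\mathbb R^n$ an *optimality certificate* for $(G,c,k)$ if $\sum_j z_jz_j^T$ has unit diagonal and, for some $u\in\mathcal U$, every $z_j/\|z_j\|$ is a minimizer of $x^T(L+\operatorname{diag}(u))x$ over $\mathcal X_k$. This is the notion of [5], with eigenvectors replaced by the minimizers in (1).

**Lemma 2.2** *The least size of an optimality certificate is $r(G,c,k)$.*

**Proof.** A certificate gives a matrix $X=\sum_jz_jz_j^T\in\mathcal F_k$ of rank at most $m$. Its value in (2) equals the inner minimum of (1) at $u$, which is at most $\nu=\eta$. So both $X$ and $u$ are optimal.

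For the converse we use the decomposition of Sturm and Zhang [18]. Let $X=BB^T$ be optimal, where $B$ has $r$ independent columns. The symmetric matrix $B^T(J-\frac{k^2}nI)B$ has trace zero, so after a rotation of $B$ it has zero diagonal. After changes of sign, the columns $z_j$ of $B$ then satisfy $z_j/\|z_j\|\in\mathcal X_k$.

Put $u=\frac{e^T\beta}{n}e-\beta$. By Lemma 2.1(i), $x^T(L+\operatorname{diag}(u))x\ge4\eta/n$ on $\mathcal X_k$. On the other hand,

$$\sum_jz_j^T(L+\operatorname{diag}(u))z_j=4\eta=\frac{4\eta}n\sum_j\|z_j\|^2 .$$

Hence every $z_j/\|z_j\|$ is a minimizer. □

## 3 Reduction of the rank

We recall the parameter $\sigma$ from [10]. Two cells $\vartheta,\vartheta'$ of a finite CW complex $\mathcal C$ are *nonadjacent* if they lie in disjoint subcomplexes. A continuous map $f:\mathcal C\to\mathbb R^s$ is *even* if the images of any two nonadjacent cells

- are disjoint when $\dim\vartheta+\dim\vartheta'<s$, and
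- have even intersection number when $\dim\vartheta+\dim\vartheta'=s$.

Modulo 2, the intersection number is the degree of $(p,q)\mapsto (f(p)-f(q))/\|f(p)-f(q)\|$ on the boundary of $\vartheta\times\vartheta'$. The number $\sigma(G)$ is the least $s$ such that every complex with 1-skeleton $G$ has an even map to $\mathbb R^s$. For our graphs $\sigma(G)\ge1$.

The parameter is minor monotone. The conditions $\sigma\le2$, $\sigma\le3$ and $\sigma\le4$ describe the outerplanar, the planar and the linklessly embeddable graphs, respectively [10].

The main result of the paper is the following.

**Theorem 3.1** *Let $G$ be connected and $0\le k<n$. For every $X\in\mathcal F_k$ there is $X'\in\mathcal F_k$ with*

$$\operatorname{rank}X'\le\sigma(G)+1\qquad\text{and}\qquad X'_{ij}\ge X_{ij}\ \text{ for all } ij\in E .$$

*In particular, $r(G,c,k)\le\sigma(G)+1$ for all nonnegative weights $c$.*

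The kernel of the matrix $M$ in Lemma 2.1 cannot be bounded in terms of $\sigma(G)$. Already for a star, a matrix in $\mathcal M(G)$ can have corank $n-2$. We need four lemmas. The first locates the source of this excess, the second removes it from a solution, and the other two bound what remains.

Fix $M\in\mathcal M(G)$ and its positive eigenvector $\pi$. A connected set $C$ is a *petal* if there is a vector $p_C\ge0$ with

$$\operatorname{supp}p_C=C,\qquad \pi^Tp_C=1,\qquad (Mp_C)_i=0\ \text{ for } i\in C.$$

By the Perron–Frobenius theorem $p_C$ is unique. The vector $Mp_C$ is negative on $N(C)$ and zero elsewhere.

We group the petals according to the value of $Mp_C$, and call a class with at least two members a *flower*. The petals of a flower $\mathcal P$ have a common neighbourhood $S$, and so they are distinct components of $G-S$. We set

$$W_{\mathcal P}:=\Big\{\sum_{C\in\mathcal P}\alpha_Cp_C\ :\ \sum_{C\in\mathcal P}\alpha_C=0\Big\}\subset\ker M .$$

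The next lemma rearranges arguments of van der Holst [8] and Pendavingh [16]; see also [9].

**Lemma 3.1** *(i) If $C$ belongs to a flower, then $V\setminus C$ is connected.*

*(ii) $W_{\mathcal P}\cap W_{\mathcal P'}=\{0\}$ for distinct flowers $\mathcal P,\mathcal P'$.*

*(iii) If a nonzero $x\in\ker M$ lies in no $W_{\mathcal P}$, then $\operatorname{supp}_+x$ is connected.*

**Proof.** (i) Every node of $S$ has a neighbour in a second petal $C'$, so $C'\cup S$ is connected. Every other component of $G-S$ has a neighbour in $S$.

(ii) For a nonzero $x\in W_{\mathcal P}$, the components of $\operatorname{supp}x$ are petals of $\mathcal P$. Hence $x$ determines $\mathcal P$.

(iii) Since $\pi^Tx=0$, the set $\operatorname{supp}_+x$ is nonempty. Suppose it has at least two components. Let $x_C$ denote the vector equal to $x$ on $C$ and to zero elsewhere. For a component $C$ of $\operatorname{supp}_+x$, the equation $Mx=0$ gives

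$$x_C^TMx_C=-\sum_{i\in C,\ j\notin C}x_iM_{ij}x_j\le0, \tag{5}$$

with equality only if no edge joins $C$ to $\operatorname{supp}_-x$. For two such components $C,C'$ put

$$y=\frac{x_C}{\pi^Tx_C}-\frac{x_{C'}}{\pi^Tx_{C'}}. \tag{6}$$

Then $\pi^Ty=0$. Also $y^TMy\le0$, because $x_C^TMx_{C'}=0$. By (4), equality holds in (5).

Thus no edge joins $\operatorname{supp}_+x$ to $\operatorname{supp}_-x$. It follows that every component $C$ of $\operatorname{supp}x$ is a petal, with $p_C=x_C/\pi^Tx_C$. For any two of these components, the vector (6) satisfies $\pi^Ty=0$ and $y^TMy=0$, so $Mp_C=Mp_{C'}$ by (4). All components therefore lie in one flower $\mathcal P$. Finally $x=\sum_C(\pi^Tx_C)p_C$, and the coefficients sum to $\pi^Tx=0$. Hence $x\in W_{\mathcal P}$, a contradiction. □

**Lemma 3.2** *Let $X\succeq0$ satisfy $MX=0$, and let $R$ be its range. Suppose that $\dim(R\cap W_{\mathcal P})\ge3$ for some flower $\mathcal P$. Then there is $X'\succeq0$ of smaller rank, with $MX'=0$, which agrees with $X$ on the diagonal and on the edges.*

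**Proof.** Write $X=BB^T$ with independent columns. After a rotation, $B=[B_1,B_2]$, where the $s\ge3$ columns of $B_1$ form a basis of $R\cap W_{\mathcal P}$. Then

$$B_1=\sum_{C\in\mathcal P}p_Cu_C^T,\qquad u_C\in\mathbb R^s,\qquad\sum_Cu_C=0 .$$

We flatten this closed polygon. Let $\ell=\sum_C\|u_C\|$. No side is longer than $\ell/2$. List the sides in any order, and mark the first one at which the accumulated length exceeds $\ell/2$. The sides before it, the marked side, and the sides after it form three groups, each of total length at most $\ell/2$. Laying the groups along the sides of a possibly degenerate triangle gives $u'_C\in\mathbb R^2$ with $\|u_C'\|=\|u_C\|$ and $\sum_Cu'_C=0$.

Put $B_1'=\sum_Cp_C(u'_C)^T$ and $X'=B_1'(B_1')^T+B_2B_2^T$. The two columns of $B_1'$ lie in $W_{\mathcal P}$. So $MX'=0$, and the rank has decreased.

Let $i=j$ or $ij\in E$. Distinct petals of $\mathcal P$ are disjoint and nonadjacent. Hence $(B_1B_1^T)_{ij}$ is zero unless $i$ and $j$ lie in the same petal $C$, and then it equals $(p_C)_i(p_C)_j\|u_C\|^2$. These entries have not changed. □

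The topological input is the following form of the argument used in [10] and [13].

**Lemma 3.3** *Let the unit sphere of a $d$-dimensional Euclidean space be cut into cells by finitely many linear hyperplanes with intersection $\{0\}$. Suppose that each cell $\tau$ is assigned a connected set $A(\tau)\subset V$ such that*

$$A(\tau')\subset A(\tau)\ \text{ for every face }\tau'\text{ of }\tau,\qquad A(\tau)\cap A(-\tau)=\emptyset .$$

*Then $d\le\sigma(G)$.*

**Proof.** Map each 0-cell $\tau$ to a node of $A(\tau)$. Map each 1-cell $\tau$ to a path inside $A(\tau)$ joining the images of its ends. Attach the sphere to $G$ along this map of its 1-skeleton. We obtain a CW complex $\mathcal C$ with 1-skeleton $G$, and a map $g$ from the sphere to $\mathcal C$.

The image $g(\tau)$ lies in the subcomplex formed by the subgraph induced on $A(\tau)$ and by the faces of $\tau$ of dimension at least 2. The subcomplexes belonging to $\tau$ and $-\tau$ have no common node, and are therefore disjoint.

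Let $D$ be the complex of all products $\vartheta\times\vartheta'$ of nonadjacent cells of $\mathcal C$. Exchanging the factors is a free cellular involution of $D$. The formula $\gamma(x)=(g(x),g(-x))$ defines an equivariant map from the sphere to $D$.

Assume $d>s:=\sigma(G)$, and let $f:\mathcal C\to\mathbb R^s$ be even. The map

$$\Psi(p,q)=\frac{f(p)-f(q)}{\|f(p)-f(q)\|}$$

is defined and equivariant on the $(s-1)$-skeleton of $D$. It sends the boundary of each $s$-cell to zero in the reduced homology group $\tilde H_{s-1}(S^{s-1};\mathbb Z_2)$.

Restrict $\gamma$ to a great sphere $S^s$, decomposed into two hemispheres in each dimension. By equivariant cellular approximation we may assume that $\gamma$ is cellular. On the equator, $\Psi\gamma$ is an odd map $S^{s-1}\to S^{s-1}$, so its degree is odd by Borsuk's theorem. But the equator bounds a hemisphere. As a cellular chain, its image under $\gamma$ is thus a sum of boundaries of $s$-cells of $D$. The degree is therefore even, a contradiction. □

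**Lemma 3.4** *Let $R\subset\ker M$ be a subspace with $\dim(R\cap W_{\mathcal P})\le2$ for every flower $\mathcal P$. Then $\dim R\le\sigma(G)$.*

**Proof.** We would like to apply Lemma 3.3 to the sets $\operatorname{supp}_+x$. They may be disconnected when $x$ lies in some $W_{\mathcal P}$, so we modify them near these subspaces.

*Step 1. Sectors.* Consider a flower $\mathcal P$ with $Z:=R\cap W_{\mathcal P}\ne\{0\}$. If $Z$ is a line, choose one of its two closed rays. If $Z$ is a plane, divide it into $2q$ equal closed angles, with $q\ge3$ odd, and choose every second one. Call the chosen sets *sectors*. Since $q$ is odd, the opposite of a chosen angle is not chosen. In both cases, therefore, the sets

$$\Sigma\setminus\{0\}\quad\text{and}\quad-\operatorname{relint}\Sigma,\qquad\Sigma\text{ a sector}, \tag{7}$$

form a partition of $Z\setminus\{0\}$.

Each nonzero vector of $Z$ is positive on some petal of $\mathcal P$, and positivity on a given petal is an open condition. By compactness of the unit circle, we may take $q$ so large that each sector $\Sigma$ has a petal $C\in\mathcal P$ on which all its nonzero vectors are positive. For a ray this holds automatically. Let $\alpha(x')$ be the coefficient of $p_C$ in $x'\in Z$. This linear function is positive on $\Sigma\setminus\{0\}$.

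*Step 2. Cones.* Let $Z'$ be the orthogonal complement of $Z$ in $R$. Thicken $\Sigma$ to the polyhedral cone

$$Q=\{x'+x''\ :\ x'\in\Sigma,\ x''\in Z',\ \|x''\|_\infty\le\varepsilon\,\alpha(x')\},$$

and put $C_Q:=C$. The interior of $Q$ in $R$ contains $\operatorname{relint}\Sigma$. We do this for all sectors of all flowers. For small $\varepsilon>0$ the following statements hold.

(a) Every nonzero vector of $Q$ is positive on $C_Q$.

(b) All the sets $Q\setminus\{0\}$ and $-\operatorname{int}Q$ are pairwise disjoint.

(c) These sets cover the nonzero vectors of every $R\cap W_{\mathcal P}$.

Indeed, as $\varepsilon\to0$, the unit vectors of $Q$ approach those of $\Sigma$ uniformly. This gives (a). With Lemma 3.1(ii), it also gives (b) for cones of different flowers. For cones of one flower, the projection $x\mapsto x'$ maps the sets in (b) into the corresponding disjoint sets (7). Statement (c) follows from the partition (7).

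*Step 3. Node sets.* For nonzero $x\in R$ define

$$A(x)=\begin{cases}C_Q&\text{if }x\in Q,\\ V\setminus C_Q&\text{if }-x\in\operatorname{int}Q,\\ \operatorname{supp}_+x&\text{otherwise.}\end{cases}$$

By (b) this is well defined. By (c) and Lemma 3.1, every $A(x)$ is connected. From (a) we see that

$$A(x)\subset\operatorname{supp}_+x\ \text{ in the first case},\qquad A(x)\supset\operatorname{supp}_+x\ \text{ in the second}. \tag{8}$$

If one of $x,-x$ falls under the second case, then the other falls under the first with the same $Q$, and the two sets are complementary. Otherwise $A(x)\subset\operatorname{supp}_+x$ and $A(-x)\subset\operatorname{supp}_-x$. So $A(x)\cap A(-x)=\emptyset$ always holds.

We claim that $A(y)\supset A(x)$ for all $y$ sufficiently close to $x$.

*Case (i): $x\in Q$.* A nearby $y$ is positive on $C_Q$, and lies in no cone other than possibly $Q$, since the cones are closed. Either $A(y)=C_Q$, or $A(y)\supset\operatorname{supp}_+y\supset C_Q$ by (8).

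*Case (ii): $-x\in\operatorname{int}Q$.* Here $A$ is constant near $x$.

*Case (iii): neither.* A nearby $y$ lies in no cone $Q$. Hence $A(y)\supset\operatorname{supp}_+y\supset\operatorname{supp}_+x$ by (8).

Finally, cut the unit sphere of $R$ by the facet hyperplanes of all cones $Q$, and by those coordinate hyperplanes which do not contain $R$. The function $A$ is constant on each open cell, and the claim shows that it is monotone with respect to faces. Lemma 3.3 applies. □

**Proof of Theorem 3.1.** Suppose first that $X$ is optimal in (2) for some positive weights. Take $M$ and the decomposition $X=hh^T+X_0$ from Lemma 2.1. Apply Lemma 3.2 to $X_0$ as long as possible. The process stops at a matrix $X_0'$ whose range satisfies the hypothesis of Lemma 3.4, so $\operatorname{rank}X_0'\le\sigma(G)$.

Put $X'=hh^T+X_0'$. This matrix agrees with $X$ on the diagonal and on the edges. Since $\ker M\subset e^\perp$, we have $X_0e=X_0'e=0$, and hence $X'\in\mathcal F_k$.

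Now let $X\in\mathcal F_k$ be arbitrary. For $\omega>0$, let $X^\omega$ minimize

$$\Phi(Y)=\sum_{ij\in E}\exp\big(\omega(X_{ij}-Y_{ij})\big)$$

over the compact convex set $\mathcal F_k$. By the first-order condition and (3), $X^\omega$ is optimal in (2) for the positive weights $c_{ij}=\exp(\omega(X_{ij}-X^\omega_{ij}))$. From $\Phi(X^\omega)\le\Phi(X)=|E|$ we get

$$X^\omega_{ij}\ge X_{ij}-\frac{\log|E|}{\omega}\qquad(ij\in E).$$

By the first part, some matrix of $\mathcal F_k$ of rank at most $\sigma(G)+1$ satisfies the same inequalities. Any limit point of these matrices as $\omega\to\infty$ is the required $X'$. The bound on $r(G,c,k)$ follows from (3). □

**Corollary 3.1** *For nonnegative weights and any part sizes, there is an optimality certificate with at most 3 vectors if $G$ is outerplanar, at most 4 if $G$ is planar, and at most 5 if $G$ is linklessly embeddable.* □

Under a condition on separators, all optimal solutions have small rank.

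**Corollary 3.2** *Let the weights be positive and $q\ge3$. Suppose that for every set $S$, at most $q$ components $C$ of $G-S$ have $N(C)=S$. Then every optimal solution of (2) has rank at most $\sigma(G)+q-2$. In particular, for a 3-connected planar graph every optimal solution has rank at most 4.*

**Proof.** We have $\dim W_{\mathcal P}\le q-1$ for each of the finitely many flowers. Intersect the range of $X_0$ with $q-3$ generic hyperplanes. The resulting subspace satisfies the hypothesis of Lemma 3.4, so $\operatorname{rank}X_0\le\sigma(G)+q-3$. In a 3-connected graph, three components with a common neighbourhood would give a $K_{3,3}$ minor. So $q=3$ can be used in the planar case. □

**Remark 3.1** Kaluža and Tancer [11] proved the bound $\dim R\le\sigma(G)$ for what they call semivalid representations. In these, a disconnected positive support has exactly two components. The subspaces produced by Lemma 3.2 need not have this property, since a single vector may be positive on arbitrarily many petals. This is why Lemma 3.4 is needed.

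**Remark 3.2** Section 3 of [17] treats bisection with the size difference confined to an interval. Apart from the rank-one matrix $J$, the feasible set of that relaxation is a union of sets $\mathcal F_k$ with real $k<n$. Theorem 3.1 and its rank bound therefore apply to it as well.

## 4 Instances of large rank

The value 4 occurs already for an unweighted planar graph.

**Example 4.1** Let $G$ be the graph of the icosahedron, with unit weights, and let $0<k<12$. Let $u_1,\dots,u_{12}$ be the vertices of the icosahedron on the unit sphere. Their three coordinates span the eigenspace of the second smallest eigenvalue $\lambda_2$ of $L$. Let $B$ have rows $(\cos\theta,\ \sin\theta\,u_i^T)$, where $\cos\theta=k/12$.

The columns of $B$ span the kernel of $L-\lambda_2(I-\frac1{12}J)\succeq0$, and $BB^T\in\mathcal F_k$. So the optimal solutions are the feasible matrices of the form $B(I+\Delta)B^T$.

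The constraint $e^TXe=k^2$ forces the first diagonal entry of $\Delta$ to vanish. Comparing the diagonal constraints at antipodal vertices, we see that the rest of the first row vanishes. The remaining block $\Delta'$ satisfies $u_i^T\Delta'u_i=0$ for all $i$. The six distinct matrices $u_iu_i^T$ have the nonsingular Gram matrix $\frac45I+\frac15J$, and hence $\Delta'=0$. The optimum is unique and has rank 4. □

We turn to general graphs. A matrix $\Gamma\in\mathcal M(G)$ has the *Strong Arnold Property* if no nonzero symmetric matrix $\Xi$ with $\Gamma\Xi=0$ vanishes on the diagonal and on the edges. The Colin de Verdière number $\mu(G)$ is the largest corank of such a $\Gamma$.

We have $\mu(G)\ge1$ and $\mu(K_{s+1})=s$. Moreover, $\mu\le3$ characterizes planar graphs [4], and $\mu\le4$ characterizes linklessly embeddable graphs [13]; see [9].

An *expansion* of $G$ is a graph obtained by subdividing every edge once and attaching any number of leaves to the original nodes.

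**Theorem 4.1** *Let $G$ be connected and let $\kappa\in[0,1)$ be rational. There is an expansion $H$ of $G$, with $n$ nodes and positive weights $c$, such that $k=\kappa n$ is admissible and the relaxation (2) for $(H,c,k)$ has exactly one optimal solution. This solution has rank $\mu(G)+1$.*

Laurent and Varvitsiotis [12] used a Strong Arnold Property to force the rank of a positive semidefinite completion. Here no edge entry is prescribed, and the added nodes have to supply the missing constraints. We need one fact from linear algebra.

**Lemma 4.1** *Let $M$ be symmetric with exactly one negative eigenvalue, and let $Mh=-e$ and $e^Th\ge0$. Then $x^TMx\ge0$ for all $x\perp e$, with equality only if $x\in\ker M+\mathbb Rh$.*

**Proof.** We have $h^TMh\le0$ and $x^TMh=0$. If $x\in\ker M+\mathbb Rh$, this gives $x^TMx=0$. Otherwise $\ker M$, $h$ and $x$ span a space of dimension $\dim\ker M+2$. The form cannot be nonpositive on such a space, so $x^TMx>0$. □

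**Proof of Theorem 4.1.** Write $\mu=\mu(G)$, and let $v_0$ be the first unit vector of $\mathbb R^{\mu+1}$. Fix angles $0<\varphi<\psi<180^\circ$ with $\frac12(\cos\varphi+\cos\psi)=\kappa$, and put $\rho=\frac12(\sin\varphi+\sin\psi)$.

*Step 1. The original nodes.* Take $\Gamma\in\mathcal M(G)$ of corank $\mu$ with the Strong Arnold Property, and let $\pi$ be its positive eigenvector. Let $w_i\in\mathbb R^\mu$ be the rows of a matrix whose columns form a basis of $\ker\Gamma$. For small $\delta>0$ put

$$s_i=\|(\pi_i,\delta w_i)\|,\qquad v_i=(\pi_i,\delta w_i)/s_i .$$

The unit vectors $v_i$ span $\mathbb R^{\mu+1}$. We choose $\delta$ so that the angle $\theta_i$ between $v_i$ and $v_0$ is less than $\varphi$ for all $i$. The set $V_1=\{i\in V:\theta_i>0\}$ is nonempty.

Replace $\Gamma$ by $\operatorname{diag}(s)\,\Gamma\operatorname{diag}(s)$. This preserves the sign pattern, the inertia and the Strong Arnold Property. We now have

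$$\sum_{j\in V}\Gamma_{ij}v_j=-a_iv_0\quad\text{with } a_i>0\qquad(i\in V). \tag{9}$$

*Step 2. The new nodes.* A new node $p$ has one or two neighbours, all in $V$. Let $b_p$ be the sum of their vectors. We give the edges at $p$ a common weight $c_p>0$, chosen so that $c_pb_p\ne v_0$, and define

$$d_p=\|c_pb_p-v_0\|,\qquad v_p=\frac{c_pb_p-v_0}{d_p},\qquad\ell_p=\frac{c_p}{d_p}. \tag{10}$$

For a large number $\omega$ we shall arrange that

$$c_p^2/d_p=-\omega\,\Gamma_{ij}\quad\text{if $p$ subdivides $ij$}, \tag{11}$$

$$\sum_{p\text{ adjacent to }i}\ell_p=\omega a_i-1\quad\text{for } i\in V, \tag{12}$$

$$\sum_{j\in V(H)}v_0^Tv_j=\kappa n. \tag{13}$$

For a subdividing node, $b_p$ has positive first coordinate, so $b_p\neq0$. By continuity, (11) has a solution $c_p$ for large $\omega$, with $c_p\to\infty$ as $\omega\to\infty$. Then $\ell_p\to1/\|b_p\|$, so $\ell_p$ stays bounded.

Next consider a leaf $p$ at a node $i\in V_1$, and an angle $\chi\in(\theta_i,180^\circ)$. The weight $c_p=\sin\chi/\sin(\chi-\theta_i)$ places $v_p$ in the plane of $v_0$ and $v_i$, at angle $\chi$ from $v_0$ on the same side as $v_i$. It gives

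$$\ell_p=\sin\chi/\sin\theta_i .$$

We call this a leaf of angle $\chi$. At a node $i\notin V_1$, a leaf of weight $c_p<1$ has $v_p=-v_0$ and $\ell_p=c_p/(1-c_p)$, which can be any positive number.

Attach one leaf to each $i\notin V_1$ so that (12) holds at $i$. If the number of nodes is now odd, attach one leaf of angle $\varphi$ to some node of $V_1$. Let $n'$ be the resulting even number of nodes, which does not depend on $\omega$. Let $\zeta$ be the sum of the first coordinates of their vectors, so that $|\zeta|\le n'$. For $i\in V_1$, the amount still missing in (12) is $r_i=\omega a_i+O(1)$.

Choose integers $m_i=r_i\sin\theta_i/(2\rho)+O(1)$, for $i\in V_1$, such that $n:=n'+2\sum m_i$ is divisible by twice the denominator of $\kappa$. Then $k=\kappa n$ is admissible. At $i$ attach $m_i$ leaves of angle $\varphi_i$ and $m_i$ leaves of angle $\psi_i$, where

$$\frac{\cos\varphi_i+\cos\psi_i}2=\frac{\kappa n-\zeta}{n-n'},\qquad\frac{\sin\varphi_i+\sin\psi_i}2=\frac{r_i\sin\theta_i}{2m_i}. \tag{14}$$

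As $\omega\to\infty$, the right-hand sides tend to $\kappa$ and $\rho$. The Jacobian of the left-hand sides at $(\varphi,\psi)$ is $\frac14\sin(\psi-\varphi)\ne0$. So for large $\omega$ the system (14) has a solution with $\theta_i<\varphi_i<\psi_i<180^\circ$. This secures (12) and (13), and completes the definition of $(H,c)$.

*Step 3. Optimality.* Let $M$ have the off-diagonal entries of the Laplacian of $(H,c)$, and the diagonal entries

$$M_{pp}=d_p\quad\text{for new nodes } p,\qquad M_{ii}=\omega\,\Gamma_{ii}+\sum_{p\text{ adjacent to }i}\frac{c_p^2}{d_p}\quad\text{for } i\in V.$$

The block of the new nodes is diagonal and positive. By (11), its Schur complement is $\omega\Gamma$. Thus $M$ has exactly one negative eigenvalue, and its corank is $\mu$.

Let $B$ be the $n\times(\mu+1)$ matrix with rows $v_j^T$, $j\in V(H)$. Then

$$MB=-e\,v_0^T. \tag{15}$$

For the row of a new node this is (10). For $i\in V$, the row equals $\omega\sum_j\Gamma_{ij}v_j+\sum_p\ell_pv_0$, which is $-v_0$ by (9) and (12).

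By (15) and (13), the first column $h$ of $B$ satisfies $Mh=-e$ and $e^Th=k$. The other columns form a basis of $\ker M$, and are orthogonal to $e=-Mh$. So $X=BB^T$ lies in $\mathcal F_k$, has rank $\mu+1$, and satisfies $\operatorname{tr}(MX)=-k$.

On $\mathcal F_k$, the functions $\operatorname{tr}(LX')$ and $\operatorname{tr}(MX')$ differ by a constant. After a rotation of a factor, any $X'\in\mathcal F_k$ can be written as $\sum_jx_jx_j^T$ with $e^Tx_1=k$ and $e^Tx_j=0$ for $j>1$. Then $x_1-h\perp e$, and

$$\operatorname{tr}(MX')=-k+(x_1-h)^TM(x_1-h)+\sum_{j>1}x_j^TMx_j .$$

By Lemma 4.1, $X$ is optimal, and the range of every optimal $X'$ lies in the column space of $B$.

*Step 4. Uniqueness.* Write an optimal solution as $B(I+\Delta)B^T$ with $\Delta$ symmetric. Then $v_j^T\Delta v_j=0$ for all nodes $j$ of $H$.

For $i\in V_1$, the plane of $v_0$ and $v_i$ contains three pairwise nonparallel vectors of this kind, at angles $\theta_i,\varphi_i,\psi_i$. So the form $\Delta$ vanishes on that plane. Hence $v_0^T\Delta v_0=0$, and $v_0^T\Delta v_i=0$ for all $i\in V$. Since the $v_i$ span the space, $\Delta v_0=0$.

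By (10), the node subdividing $ij$ now gives $(v_i+v_j)^T\Delta(v_i+v_j)=0$, and so $v_i^T\Delta v_j=0$. The matrix $\Xi=(v_i^T\Delta v_j)_{i,j\in V}$ therefore vanishes on the diagonal and on the edges of $G$. By (9), $\Gamma\Xi=0$. The Strong Arnold Property gives $\Xi=0$, and hence $\Delta=0$. □

**Corollary 4.1** *Let $G$ be connected, and fix a rational $\kappa\in[0,1)$. Let $r^*(G)$ be the supremum of $r(H,c,\kappa|V(H)|)$ over all expansions $H$ of $G$ for which $\kappa|V(H)|$ is admissible, and over all positive weights $c$. Then*

*(i) $G$ is planar if and only if $r^*(G)\le4$;*

*(ii) $G$ is linklessly embeddable if and only if $r^*(G)\le5$.*

**Proof.** Both properties pass to expansions, so Theorem 3.1 gives the bounds. Conversely, $r^*(G)\ge\mu(G)+1$ by Theorem 4.1. □

**Corollary 4.2** *For every $s\ge3$ and every rational $\kappa\in[0,1)$, there are a positively weighted connected graph $H$ with $\sigma(H)=s$ and an admissible $k=\kappa|V(H)|$ such that $r(H,c,k)=s+1$.*

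**Proof.** Apply Theorem 4.1 to $K_{s+1}$. Deleting $s-3$ original nodes from $H$ leaves a planar graph. Adding one node raises $\sigma$ by at most one, by minor monotonicity and [10, Theorem 28]. So $\sigma(H)\le s$, and Theorem 3.1 gives the opposite inequality. □

**Remark 4.1** For $k=0$ it is essential in Lemma 2.1 to dualize on $e^\perp$. Suppose the weights are positive and some optimal dual pair satisfies $M+tJ\succeq0$ on all of $\mathbb R^n$. Then $MX=0$ for optimal $X$, the term $hh^T$ can be omitted, and the proof of Theorem 3.1 gives $r\le\sigma$. Corollary 4.2 with $\kappa=0$ shows that this can fail. So the dual program (42)–(44) in the 1993 preprint of [17] need not attain its supremum. The cone of matrices $P+tJ$ with $P\succeq0$, used in Lemma 2.4 there, is not closed. The equality $\nu=\eta$ is unaffected.

## 5 Computational aspects

### 5.1 Factorized programs

Burer and Monteiro [3] solve semidefinite programs by substituting $X=BB^T$ with few columns in $B$. By Theorem 3.1, four columns lose nothing for a planar graph with nonnegative weights:

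$$\eta(G,c,k)=\min\Big\{\frac14\sum_{ij\in E}c_{ij}\|v_i-v_j\|^2\ :\ v_i\in\mathbb R^4,\ \|v_i\|=1,\ \Big\|\sum_iv_i\Big\|=k\Big\}.$$

Four dimensions also suffice for every objective that is nondecreasing in the edge lengths, such as their sum or their maximum. These are statements about global optima. We make no claim about local minima of the factorized program.

### 5.2 Finding a small certificate

Given positive weights and exact primal and dual optimal solutions, the reduction is explicit. Each use of Lemma 3.2 lowers the rank, so fewer than $n$ steps occur. A step needs a flower with at least four petals. In a planar graph their common neighbourhood has at most two nodes, so only separators of size one or two have to be examined.

For a 3-connected planar graph no step is needed, by Corollary 3.2. If an optimal solution of such an instance has rank 4, then the range of $X_0$ is the three-dimensional space $\ker M$. By a theorem of Lovász and Schrijver [14], the normalized rows of a three-column factor of $X_0$ then give a crossing-free geodesic drawing of $G$ on the sphere.

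### 5.3 Limits of the method

The proof uses the sign pattern of $M$. It does not cover negative weights. Nor does it cover the program with triangle inequalities proposed in [17], whose multipliers destroy this pattern.

For general graphs our bounds do not meet. Theorem 3.1 involves $\sigma$ and Theorem 4.1 involves $\mu$. One always has $\mu\le\sigma$, with equality when $\mu\le4$, but the gap can be large [11]. For the incidence graphs of projective planes, $\sigma$ is linear in $n$ [11], and there the Barvinok–Pataki bound is the better one. We do not know whether $r(G,c,k)\le\mu(G)+1$ holds for all connected graphs with nonnegative weights.
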